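# The Exponent 2/3 in Training Neurons with Binary Weights on Orthogonal Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far small coincidence, that is, small pairwise inner products, helps in training a neuron with binary weights. For $m$ examples from $\{-1,1\}^n$ whose pairwise inner products are at most $C$ in absolute value, the answer is governed by
$$\rho=\frac{m^2(m+C^2)}{n^2}.$$

If $\rho$ is below an absolute constant, then every labelling is consistent with a binary neuron, which can be found in polynomial time. For any $\rho$, polynomial time suffices to achieve $O(\rho\log n)$ errors. For $m=n^\alpha\le n$ and $C=n^\gamma$, the exponents in both statements are optimal unless NP = RP, the second as long as it improves on the trivial bound $m$.

In particular, consistency for exactly orthogonal examples is trivial up to a constant times $n^{2/3}$ examples, and NP-hard under randomized reductions from $n^{2/3+\varepsilon}$ examples on. Without any complexity assumption, there are infinitely many $n$ for which some $n^{2/3}\operatorname{polylog}n$ orthogonal examples cannot be fitted by a binary neuron. Real weights fit any $n$ of them.

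> *… de faire partout des dénombrements si entiers, et des revues si générales, que je fusse assuré de ne rien omettre.*
>
> —RENÉ DESCARTES (1637), *Discours de la méthode*

## 1 Introduction

The consistency problem asks whether a neuron has weights that reproduce a given set of examples. Linear programming solves it for real weights. For binary weights it is NP-complete, as Pitt and Valiant showed [16]. One would therefore like to know which properties of the examples make training feasible.

Schmitt [18] proposed two parameters for this purpose. The *coincidence* of a set of $\{0,1\}$-examples is the largest inner product of two of them, and its *heaviness* is the largest number of ones in an example. He proved that coincidence 0 admits a linear-time algorithm, whereas coincidence 1 with heaviness 4 is NP-complete. He obtained a similar dichotomy for maximizing the number of correctly classified examples.

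Schmitt's hard examples are light, and his examples of coincidence 0 have disjoint supports. This leaves out the classical setting of associative memory, where every example uses every input but the examples are nearly uncorrelated. We study that setting in the bipolar coding $\{-1,1\}$. Coincidence 0 now means orthogonality, and Hebb's rule $w=\sum_i a^{(i)}x^{(i)}$ fits up to $n$ examples $x^{(i)}$ with arbitrary labels $a^{(i)}$.

Results on random examples suggest that binary weights should cost only a constant factor. Krauth and Mézard predicted a capacity of about $0.83n$ [8], and Kim and Roche gave an efficient algorithm for a small linear number of random examples [7]. For random orthogonal patterns, the replica calculation and experiments of Shinzato and Kabashima give about $0.94n$ [19]. Mertens and Engel used nearly orthogonal patterns in their search for large shattered sets [12]. We know of no earlier determination of the worst case, and of no hardness result for orthogonal bipolar examples.

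We show that the worst case is polynomially smaller. Orthogonality guarantees a consistent binary neuron up to about $n^{2/3}$ examples. At the same exponent the guarantee fails and the consistency problem becomes hard. Beyond it, about $m^3/n^2$ errors can be achieved efficiently, and doing polynomially better is hard even when an error-free neuron exists. We also determine how these exponents depend on the coincidence.

The algorithms round a fractional solution by Spencer's discrepancy theorem [20]. Lower bounds on discrepancy, such as those of Charikar, Newman, and Nikolov [3], do not supply a converse. In an orthogonal set, each example is itself a binary weight vector that has inner product zero with all the others. We do borrow from [3] the idea of mixing equations by a Hadamard matrix. Our main new tool is a very wide matrix with orthogonal rows, in which some inner products determine the others modulo a large number.

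Section 2 contains the definitions and main theorems. Section 3 proves the lower bounds, and Section 4 gives the algorithms. Section 5 discusses what remains open.

## 2 Definitions and Main Results

### 2.1 Neurons

A *neuron* $(w;\theta)$ with $n\ge2$ inputs maps $x$ to $+1$ if $w\cdot x\ge\theta$ and to $-1$ otherwise. The threshold $\theta$ is any real number. The neuron is *binary* if $w\in\{-1,1\}^n$. For an integer $K\ge1$, it is a *$K$-neuron* if $w\in\{-K,\dots,K\}^n$. Our algorithms produce binary neurons with threshold 0, while our lower bounds apply to all $K$-neurons.

### 2.2 Examples

An *example set* $S$ consists of $m$ pairs $(x^{(i)},a^{(i)})\in\{-1,1\}^n\times\{-1,1\}$. Its *coincidence* and its *load* are
$$\zeta(S)=\max_{i\ne j}|x^{(i)}\cdot x^{(j)}|,\qquad \rho(S)=\frac{m^2(m+\zeta(S)^2)}{n^2},$$
with $\zeta(S)=0$ if $m\le1$. We call $S$ *orthogonal* if $\zeta(S)=0$. An *error* of a neuron is an example on which its output differs from the label. A neuron without errors is *consistent with* $S$.

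Logarithms have base 2. For a power of two $M$, let $W_M$ be the Sylvester–Hadamard matrix of order $M$, the Kronecker power of $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Its first row and first column are the all-ones vector $\mathbf 1$.

### 2.3 Consistency Problems

Fix rational numbers $0<\alpha\le1$, $0\le\gamma\le1$, and $\beta\ge0$, and an integer $K\ge1$.

> CONSISTENCY$(\alpha,\gamma)$
> INSTANCE: Example set $S$ with $|S|\le n^\alpha$ and $\zeta(S)\le n^\gamma$.
> QUESTION: Is some binary neuron consistent with $S$?

We treat maximum consistency through its gap version.

> GAP CONSISTENCY$(\alpha,\gamma;\beta,K)$
> INSTANCE: As above.
> YES: Some binary neuron with threshold 0 is consistent with $S$.
> NO: Every $K$-neuron makes more than $n^\beta$ errors on $S$.

A problem is *NP-hard under randomized reductions* if a randomized polynomial-time algorithm always maps satisfiable formulas to yes-instances, and maps unsatisfiable formulas to no-instances with probability at least $2/3$. Such a problem has no polynomial-time algorithm unless NP = RP.

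### 2.4 Main Results

The first theorem locates the dividing line for consistency.

**Theorem 1** *If $\alpha>\min\{2/3,1-\gamma\}$, then* CONSISTENCY$(\alpha,\gamma)$ *is NP-hard under randomized reductions. For $\alpha>2/3$ this holds even for orthogonal sets.*

*Conversely, there is a constant $c_1>0$ such that every set with $\rho(S)\le c_1$ has a consistent binary neuron, which can be found in deterministic polynomial time. If $\alpha<\min\{2/3,1-\gamma\}$, this covers all instances with sufficiently large $n$.*

The second gives the exponent of the number of errors on the hard side.

**Theorem 2** *A binary neuron with $O(\rho(S)\log n)$ errors can be found in deterministic polynomial time. On instances of* CONSISTENCY$(\alpha,\gamma)$ *it makes $O(n^{\beta^*}\log n)$ errors, where*
$$\beta^*=\min\bigl\{\alpha,\ \max\{3\alpha-2,\ 2\alpha+2\gamma-2\}\bigr\}.$$
*For every fixed $K$ and $0\le\beta<\beta^*$,* GAP CONSISTENCY$(\alpha,\gamma;\beta,K)$ *is NP-hard under randomized reductions. For $\beta<3\alpha-2$ this holds even for orthogonal sets.*

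The third is unconditional. For fixed $K$ it matches the algorithms on orthogonal sets up to polylogarithmic factors. It also shows that integer weights of $o(\log n)$ bits leave the exponents unchanged.

**Theorem 3** *There is a constant $d$ with the following property. Let $n_0$ be sufficiently large, $K\ge1$, and $n_0^{2/3}(K\log n_0)^d\le m\le n_0$. For some $n$ with $n_0\le n<2n_0$, there is an orthogonal set of at most $m$ examples with $n$ inputs on which every $K$-neuron makes more than*
$$\frac{m^3}{n^2(K\log n)^d}$$
*errors.*

The same exponent occurs in the model of [18], where inputs and weights belong to $\{0,1\}$. Call a set of such examples *$(H,C)$-uniform* if every example has exactly $H$ ones and every two examples share exactly $C$ ones.

**Corollary 4** *There is a constant $c_2>0$ such that every $(H,C)$-uniform set of at most $c_2(H-C)^{2/3}$ examples has a consistent neuron with weights in $\{0,1\}$, which can be found in polynomial time. For every $\alpha>2/3$, consistency with such a neuron is NP-hard under randomized reductions for $(H,H/2)$-uniform sets of at most $H^\alpha$ examples.*

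The hardness statements of Theorems 1 and 2 follow from Theorems 11 and 12. Their algorithmic statements follow from Theorems 14 and 15. Theorem 3 is proved after Proposition 9, and Corollary 4 at the end of Section 4.

## 3 Hard Consistency Problems

Our orthogonal sets contain two kinds of examples. *Control examples* are labelled so that a neuron with few errors has few possible weighted sums on them. A divisibility argument then leaves few possible weighted sums on the *output examples*. These receive random labels, which a small family of neurons cannot fit.

We begin with divisibility. Let $q\equiv3\pmod4$ be prime. Let $Q$ be the $q\times q$ circulant matrix with $Q_{ij}=1$ if $j-i$ is a nonzero square modulo $q$, and $Q_{ij}=0$ otherwise. With $J$ the all-ones matrix, we have $Q+Q^\top=J-I$. Paley's matrix [14]
$$P_q=\begin{pmatrix}1&\mathbf 1^\top\\ \mathbf 1&2Q-J\end{pmatrix}$$
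is a Hadamard matrix of order $q+1$. We call its rows $2,\dots,(q+1)/2$ the *window*. The rank estimate in the next proof is familiar from work on Smith normal forms of skew Hadamard matrices [13].

**Lemma 5** *If $z$ is an integer vector and $P_qz$ vanishes outside the window, then all entries of $P_qz$ are divisible by $(q+1)/2$.*

*Proof.* Over every field, $2\operatorname{rank}Q\ge\operatorname{rank}(J-I)\ge q-1$. The rows of $Q$ are successive shifts of one vector, so once a row lies in the span of its predecessors, all later rows lie in that span too. Hence the first $(q-1)/2$ rows are linearly independent modulo every prime. Let $Q_0$ be the matrix of these rows.

Let $y$ consist of the window entries of $P_qz$. The equation $P_q^\top P_qz=(q+1)z$ gives
$$\textstyle\sum_i y_i\equiv0,\qquad 2y^\top Q_0-\bigl(\sum_i y_i\bigr)\mathbf 1^\top\equiv0\pmod{q+1}.$$
Thus $(q+1)/2$ divides every entry of $y^\top Q_0$. If $y\neq0$, let $g$ be the greatest common divisor of its entries. By independence, no prime divides all entries of $(y/g)^\top Q_0$. So the greatest common divisor of the entries of $y^\top Q_0$ is also $g$, and $(q+1)/2$ divides $g$. □

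We shall combine several Paley matrices of almost equal order.

**Lemma 6** *Given integers $t,X\ge2$, one can find an integer $h$ and primes $q_1,\dots,q_r\equiv3\pmod4$, not necessarily distinct, such that $r$ is a power of two, $rh\le(t\log X)^{O(1)}$, and*
$$8t\le h\le q_\ell+1\le\tfrac54h\quad\text{for all }\ell,\qquad X\le\operatorname{lcm}(q_1+1,\dots,q_r+1)\le2hX.$$
*The time required is polynomial in $t$ and $\log X$.*

*Proof.* Let $u$ be a sufficiently large constant multiple of $(t+\log X)^2$. The interval $(u,2u]$ contains $\Omega(u/\log u)$ primes $p$. By Linnik's theorem [9], the least prime $q(p)\equiv-1\pmod{4p}$ is at most $u^{O(1)}$.

The numbers $q(p)+1$ lie in $O(\log u)$ intervals whose endpoints have ratio $5/4$. One interval therefore contains $q(p)+1$ for $\Omega(u/\log^2u)\ge\lceil\log X\rceil$ primes $p$. List $\lceil\log X\rceil$ of these primes $p$. The least common multiple of the corresponding numbers $q(p)+1$ is divisible by their product, so it is at least $X$.

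Keep the shortest initial segment of the list with this property, and let $h$ be its smallest value $q(p)+1$. Then $h>4u\ge8t$, and the least common multiple is at most $\frac54hX$. Finally, repeat a prime until the length of the list is a power of two. □

The instance of the hard problem will enter through a family of partitions, in the spirit of Lund and Yannakakis [11]. A *partition system* $\Pi$ consists of $s$ points and $t\ge2$ partitions of them. Each partition has $b$ classes of equal size, and $s$ and $b$ are powers of two.

A *selection* chooses one class from each of some of the partitions. Its *size* is the number of partitions used. Its *depth* is the largest number of chosen classes containing a common point. We call $\Pi$ *separable* if it has a selection of size $t$ and depth 1. Let $\mu_K(\Pi)$ be the largest size of a selection of depth at most $64K^2$.

**Lemma 7** *There is a constant $c_3$ such that the following holds. Given $\Pi$ and $X\ge2$, put $V=s(t\log X)^{c_3}$. In time polynomial in $V$ and $X$ one can construct an $L\times N$ matrix $G$ with entries $\pm1$ and orthogonal rows, where $L\le V$, $X\le N\le VX$, and $N/b>2$. It has $t$ output rows, the others being control rows, and it has these properties.*

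*(a) For every $K$, if $w,w'\in\{-K,\dots,K\}^N$ and $Gw,Gw'$ agree on all control rows, then they differ on at most $\mu_K(\Pi)$ output rows.*

*(b) Some $w^*\in\{-1,1\}^N$ satisfies $Gw^*=2\cdot\mathbf 1$.*

*(c) If $\Pi$ is separable, then for every $u\in\{-1,1\}^t$ there is $w\in\{-1,1\}^N$ such that $Gw$ is zero on the control rows and equals $(N/b)u$ on the output rows.*

*Proof.* Take the primes from Lemma 6 and put $N_0=2\operatorname{lcm}(q_1+1,\dots,q_r+1)$.

From $P_{q_\ell}$ delete $q_\ell+1-h\le h/4$ window rows. Order the remaining $h$ rows so that the first $t$ belong to the window. This is possible because $h/4+t\le h/2-1\le(q_\ell-1)/2$. Then take $N_0/(q_\ell+1)$ copies of every column, which is an even number. The result is an $h\times N_0$ matrix with orthogonal rows. We call it the matrix of *type* $\ell$.

The columns of $G$ form $sr$ blocks, one for each pair of a point and a type. Thus $N=srN_0$. Write $P^j_i$ for row $i$ of the matrix whose type is that of block $j$. Each row of $G$ has the form
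$$(\chi_jP^j_i)_{j=1}^{sr}\qquad\text{with } i\le h,\quad \chi\in\{-1,1\}^{sr}.$$
The following pairs $(i,\chi)$ are used.

- For $i>t$, let $\chi$ range over all rows of $W_{sr}$. These give control rows.
- For $i\le t$, partition $i$ divides the blocks into $b$ classes according to their points. Number the blocks class by class. The rows $\chi'\otimes\chi''$ of $W_b\otimes W_{sr/b}$ with $\chi''\ne\mathbf 1$ give control rows. The row $\chi=\mathbf 1$ gives output row $i$.

Rows with different $i$ are orthogonal within each block. Rows with the same $i$ are orthogonal because their vectors $\chi$ are. The size bounds follow from Lemma 6.

For a vector $z$ with blocks $z^j$, put $y_i^j=P_i^j\cdot z^j$. Then $Gz$ vanishes on the control rows if and only if
$$\begin{aligned}&y_i^j=0&&\text{for all } i>t \text{ and all } j,\\ &j\mapsto y_i^j\text{ is constant on each class of partition } i&&\text{for all } i\le t.\end{aligned}\tag{1}$$
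Output row $i$ has the value $\sum_jy_i^j$.

(a) The vector $z=w-w'$ satisfies (1). In a block $j$ of type $\ell$, add up the entries of $z^j$ over the copies of each column. Lemma 5 applies to the resulting vector, since the deleted rows and the first $t$ rows all belong to the window. Hence $(q_\ell+1)/2$ divides every $y_i^j$.

Each class contains blocks of all types. By (1), every $y_i^j$ is therefore divisible by $N_0/4$. On the other hand, orthogonality within the block gives
$$\sum_i(y_i^j)^2\le N_0\|z^j\|_2^2\le4K^2N_0^2.$$
So in each block at most $64K^2$ of the numbers $y_i^j$ are nonzero.

For every output row $i$ on which $Gz$ is nonzero, choose a class of partition $i$ on which $y_i^j\ne0$. This selection has depth at most $64K^2$, which proves (a).

(c) The columns come in identical pairs, and a pair with weights $(1,-1)$ contributes nothing. Take a selection of size $t$ and depth 1. Put $w^j=u_iP_i^j$ on the blocks in the chosen class of partition $i$. Put $(1,-1)$ on all remaining pairs. Then (1) holds, and output row $i$ has the value $u_iN_0sr/b=u_iN/b$.

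(b) Put $(1,1)$ on the first pair and $(1,-1)$ on all others. The result is twice the first column of $G$. Negate rows so that this column becomes $\mathbf 1$. This affects neither (a) nor (c). □

The next lemma accounts for the control examples. Its second half uses Maurey's sampling argument [15].

**Lemma 8** *Let $W=W_M$, $n=NM\ge6K$, and $1\le k\le M/4$. Consider the vectors $\lambda\in\{-KN,\dots,KN\}^M$ for which some $\theta$ satisfies*
$$W_{\xi2}\bigl((W\lambda)_\xi-\theta\bigr)\ge0$$
*for all but at most $k$ indices $\xi$. There are at most $n^{93KN\sqrt{kM}}$ of them.*

*Proof.* Put $f=W\lambda$ and $y=f-\theta\mathbf 1$, and let $E$ be the set of exceptional indices. Orthogonality of the columns of $W$ gives
$$\|f\|_2\le Kn,\qquad \sum_\xi W_{\xi2}y_\xi=M\lambda_2\le Kn,\qquad \sum_\xi y_\xi=M\lambda_1-M\theta.$$
The last equation implies $M|\theta|\le\|y\|_1+Kn$. Therefore
$$\begin{aligned}\|y\|_1&\le Kn+2\sum_{\xi\in E}|y_\xi|\le Kn+2\sqrt k\,Kn+2k|\theta|\\&\le Kn+2\sqrt k\,Kn+\tfrac12(\|y\|_1+Kn).\end{aligned}$$
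It follows that $\|y\|_1\le7\sqrt k\,Kn$ and $\|f\|_1\le2\|y\|_1+Kn\le15\sqrt k\,Kn$.

Let $R=15\sqrt k\,KN$. Since $\lambda=W^\top f/M$, the vector $\lambda$ is a convex combination of the $2M$ vectors obtained by multiplying a row of $W$ by $\pm R$. Draw
$$p=\lceil2R\sqrt M\rceil\le31KN\sqrt{kM}$$
independent samples from this combination. In each coordinate their average has mean $\lambda_l$ and variance at most $R^2/p$. By Chebyshev's inequality, some such average deviates from $\lambda$ by $1/2$ or more in at most $4R^2M/p\le p$ coordinates.

Thus $\lambda$ can be described by listing $p$ samples, rounding their average, and overwriting $p$ coordinates. The number of descriptions is at most $(2M)^p\bigl(M(2KN+1)\bigr)^p\le n^{3p}$. □

We can now construct the example sets. The construction calls the algorithm of Theorem 15, whose proof does not depend on this section.

**Proposition 9** *Let $\Pi$ be a partition system, let $n_0$ be sufficiently large, and let $m\le n_0$. Put $V=s(t\log n_0)^{c_3}$ and suppose that*
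$$k^*=\frac{m^3}{2^{15}K^2V^8n_0^2}\ge1.$$
*In randomized time polynomial in $n_0$ one can construct an orthogonal set $S$ of at most $m$ examples with $n$ inputs, where $n_0\le n<2n_0$, such that:*

*(a) If $\Pi$ is separable, then a binary neuron with threshold 0 is consistent with $S$.*

*(b) If $t\ge30(\mu_K(\Pi)+1)\log^2(2n_0)$, then with probability at least $0.99$ every $K$-neuron makes more than $k^*$ errors on $S$.*

*Proof.* The assumption implies $m\ge32V^2$ and $n_0\ge2^{15}K^2$. Apply Lemma 7 with $X=\lceil2Vn_0/m\rceil\le n_0$. Then $L\le V$ and $N\le3V^2n_0/m\le n_0$. Choose the power of two $M$ with $n_0\le n=NM<2n_0$. We obtain
$$LM\le m,\qquad \frac{M}{(31KLN)^2}=\frac{n}{961K^2L^2N^3}\ge k^*\ge1.\tag{2}$$
In particular, $M\ge N^2$, so $M\ge n^{2/3}$. Write $W=W_M$ and $M'=\lfloor M/\log n\rfloor$.

All input vectors will have the form
$$x_{g,\xi}=(W_{\xi1}g,\dots,W_{\xi M}g),$$
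where $g$ is a row of $G$ and $\xi\le M$. These vectors are pairwise orthogonal, and there are at most $m$ of them. For a weight vector $w=(w^{(1)},\dots,w^{(M)})$, we have
$$w\cdot x_{g,\xi}=(W\lambda_g)_\xi,\qquad\text{where }\lambda_g=(g\cdot w^{(1)},\dots,g\cdot w^{(M)}).$$

For each control row $g$ and each $\xi\le M$, include $x_{g,\xi}$ with label $W_{\xi2}$.

For each output row $g$ and each $\xi\le M'$, draw an independent uniform label $\sigma_{g,\xi}$. Apply Theorem 15 to the first $M'$ rows of $W$ with these labels. It returns $u_g\in\{-1,1\}^M$ such that
$$\sigma_{g,\xi}(Wu_g)_\xi>0\tag{3}$$
fails for only $O(M'^3M^{-2}\log M)\le M'/20$ indices $\xi\le M'$. Include $(x_{g,\xi},\sigma_{g,\xi})$ whenever (3) holds. This completes $S$.

(a) For $l\ne2$, choose $w^{(l)}$ by Lemma 7(c), with the value $(N/b)(u_g)_l$ on output row $g$. Put $w^{(2)}=w^*$.

On a control example the weighted sum is $2W_{\xi2}$, which has the required sign. On an output example it is
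$$\frac Nb\bigl((Wu_g)_\xi-W_{\xi2}(u_g)_2\bigr)+2W_{\xi2}.$$
The number $(Wu_g)_\xi$ is even, and it is nonzero by (3). As $N/b>2$, the weighted sum has the same sign as this number. Hence $(w;0)$ is consistent with $S$.

(b) Write $\mu=\mu_K(\Pi)$ and $k=\lfloor M/(31KLN)^2\rfloor$. Consider all $K$-neurons with at most $k$ errors on the control examples. This family does not depend on $\sigma$. We count the output patterns that it produces on the $tM'$ vectors for which a label was drawn.

By Lemma 8, the vectors $\lambda_g$ of all control rows together have at most
$$n^{93KLN\sqrt{kM}}\le n^{3M}$$
possible values. Fix these values. For each $l\le M$, Lemma 7(a) confines the output part of $Gw^{(l)}$ to a Hamming ball of radius $\mu$. This leaves at most $(t(2KN+1))^\mu\le n^{3\mu}$ possibilities for each $l$. Once all weighted sums are fixed, varying the threshold gives at most $tM'+1$ patterns.

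Since $tM'\ge15(\mu+1)M\log n$, the total number of patterns is at most
$$n^{3M}\,n^{3\mu M}\,(tM'+1)\le n^{6(\mu+1)M}\le2^{0.4\,tM'}.$$
By Hoeffding's inequality, a fixed pattern differs from $\sigma$ in at most $tM'/10$ places with probability at most $e^{-0.32\,tM'}\le2^{-0.46\,tM'}$. So with probability at least $0.99$, every pattern differs from $\sigma$ in more than $tM'/10$ places.

At most $tM'/20$ of these places were left out of $S$, and $tM'/20\ge M\ge k$. Thus every neuron in the family makes more than $k$ errors on the output examples. Every other $K$-neuron makes more than $k$ errors on the control examples. Finally, $k+1>k^*$ by (2). □

*Proof of Theorem 3.* Take a single point and
$$t=\lceil30(64K^2+1)\log^2(2n_0)\rceil$$
trivial partitions. Then $\mu_K(\Pi)\le64K^2$, and $2^{15}K^2V^8\le(K\log n_0)^d$ for an absolute constant $d$. Proposition 9(b) gives the required set. □

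For hardness we use the theorem of Håstad [6], as derandomized by Zuckerman [21]. For every $\delta>0$, it is NP-hard to distinguish graphs on $\nu$ vertices with independence number at least $\nu^{1-\delta}$ from those with independence number at most $\nu^\delta$. The use of cliques and Ramsey's theorem below follows an idea of Chekuri and Khanna [4].

**Lemma 10** *Fix $K$ and put $c=64K^2$. From a graph on $\nu\ge2$ vertices with independence number $\kappa$, one can construct in polynomial time a partition system $\Pi$ with $t=\lceil\sqrt\nu\rceil$ partitions. It satisfies $\mu_K(\Pi)\le(\kappa+1)^c$, and it is separable if $\kappa\ge t$.*

*Proof.* Let $b$ be the least power of two with $b\ge2t\nu$. The classes of each partition are named by the $\nu$ vertices and by $b-\nu$ dummies. Two names *conflict* if they are equal, adjacent, or at least one is a dummy.

A point will be a string of $t$ names, whose $i$th entry is its class in partition $i$. Different points may have the same string. Let $s_0$ be the least power of two with $s_0\ge(tb)^{c+1}$. We create $s=bs_0$ points in three steps.

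1. For every assignment of pairwise conflicting names to $c+1$ positions, create a string with these names and with a dummy in all other positions. This gives at most $s_0$ strings.
2. For every position $i$ and vertex $v$, add strings with $v$ in position $i$ and blanks elsewhere until $v$ occurs exactly $s_0$ times in position $i$. There are now at most $(1+t\nu)s_0\le s$ strings.
3. Add blank strings until there are $s$. In every position, fill the blanks so that each dummy occurs exactly $s_0$ times. This is possible because no dummy has yet occurred there more than $s_0$ times.

All classes have size $s_0$, and the names within each string conflict pairwise. Hence an independent set of $t$ vertices gives a selection of size $t$ and depth 1.

Now take a selection of depth at most $c$, and join two of its classes if their names conflict. By step 1, this graph has no clique of size $c+1$. It has no independent set of size $\kappa+1$ either. By the Erdős–Szekeres bound, it has fewer than $\binom{c+\kappa}{c}\le(\kappa+1)^c$ vertices. □

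**Theorem 11** *For every fixed $K$ and $0\le\beta<3\alpha-2$,* GAP CONSISTENCY$(\alpha,\gamma;\beta,K)$ *is NP-hard under randomized reductions, even for orthogonal sets.*

*Proof.* Apply Lemma 10 to the gap problem for independent sets with $\delta=1/(4c)$. We may assume that $\nu$ is large. In the yes-case, $\Pi$ is separable. In the no-case, $\mu_K(\Pi)\le2^c\nu^{1/4}$.

Let $\varepsilon=3\alpha-2-\beta$. As $s$ and $t$ are polynomial in $\nu$, we can take $n_0$ to be a fixed power of $\nu$ for which $V\le n_0^{\varepsilon/9}$. With $m=\lfloor n_0^\alpha\rfloor$, we get
$$k^*=\Omega(n_0^{\beta+\varepsilon/9})\ge(2n_0)^\beta.$$
In the no-case we also have $t\ge\sqrt\nu\ge30(\mu_K(\Pi)+1)\log^2(2n_0)$. Proposition 9 is therefore the required reduction, and it succeeds with probability at least $0.99$. □

It remains to treat the term $C^2$ in the load. We replace each example by many nearly orthogonal ones, any large subset of which enforces the original. This rests on the connection between sparse recovery and neighborly polytopes [5], and on the following theorem of Rudelson and Vershynin [17].

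> There is a constant $c_4\ge1$ with this property. Suppose that $k\ge1$ and $\tau=c_4k\log^4M\le M$. Let $T$ contain each column of $W_M$ independently with probability $\tau/M$. With probability at least $0.99$, every vector with at most $k$ nonzero entries is the unique vector of least $\ell_1$-norm having its inner products with the columns in $T$.

**Theorem 12** *For every fixed $K$ and $0\le\beta<\min\{\alpha,2\alpha+2\gamma-2\}$,* GAP CONSISTENCY$(\alpha,\gamma;\beta,K)$ *is NP-hard under randomized reductions.*

*Proof.* The reduction of Theorem 11, used with exponents $1$ and $0$ in place of $\alpha$ and $\beta$, produces an orthogonal set $S_0$. In the yes-case it has a consistent binary neuron with threshold 0. In the no-case, with probability at least $0.99$, it has no consistent $K$-neuron.

Let $F$ be the least power of two that is at least the number of inputs of $S_0$. Then $|S_0|\le F$, and we may assume that $F$ is large. Put $\varepsilon=\min\{\alpha,2\alpha+2\gamma-2\}-\beta$, and let $Z$ be a fixed power of $F$ with $F\le Z^{\varepsilon/10}$. Let $M$ be the largest power of two not exceeding $Z^\alpha/F$, and put $k=\lceil Z^{\beta+\varepsilon/2}\rceil$. Then $\tau=c_4k\log^4M=o(M)$.

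Draw $T$ as above and add the column $\mathbf 1$ to it. This preserves the recovery property. Let $u_1,\dots,u_M$ be the rows of $W_M$ with the columns in $T$ deleted. The entrywise product of two distinct rows of $W_M$ has sum zero. Hence Bernstein's inequality shows that, with probability at least $0.99$,
$$|T|\le M/2,\qquad |u_\xi\cdot u_{\xi'}|=O(\sqrt{\tau\log M})\quad\text{for all }\xi\ne\xi'.$$
We check these inequalities. If they fail, we output a trivial yes-instance.

Assign distinct rows $f_e$ of $W_F$ to the examples $(x^{(e)},a^{(e)})$ of $S_0$. For every $e$ and every $\xi\le M$, the new set $S$ contains the vector consisting of $x^{(e)}$ followed by $R$ copies of $f_e\otimes u_\xi$, with label $a^{(e)}$. Here $R$ is the least even number for which the total length $n$ is at least $Z$.

Then $n\le3Z$ and $|S|\le FM\le n^\alpha$. Examples with different $e$ are orthogonal. Since $RF\le2n/M=O(FZ^{1-\alpha})$, the remaining inner products have absolute value at most
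$$F+O(RF\sqrt{\tau\log M})=O\bigl(FZ^{1-\alpha+\beta/2+\varepsilon/4}\log^3Z\bigr)=O\bigl(FZ^{\gamma-\varepsilon/4}\log^3Z\bigr)\le n^\gamma.$$

A binary neuron consistent with $S_0$ extends to $S$: give half of the $R$ copies the weights $+1$ and the other half the weights $-1$.

Conversely, suppose that a $K$-neuron makes at most $k$ errors on $S$, but its restriction to the old inputs, with the same threshold, errs on example $e$ of $S_0$. Let $y_\xi$ be the contribution of the new inputs to the weighted sum of example $(e,\xi)$. Then $a^{(e)}y_\xi>0$ for all $\xi$ outside a set $E$ of size at most $k$.

The vector $y$ is a linear combination of columns of $W_M$ outside $T$, so it is orthogonal to all columns in $T$. Write $y=y_E+y_{E^c}$ for its decomposition by support. From $\sum_\xi y_\xi=0$ we obtain $\|y_{E^c}\|_1\le\|y_E\|_1$. But $y_E$ and $-y_{E^c}$ are distinct vectors with the same inner products with $T$. This contradicts the recovery property.

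Thus in the no-case, with probability at least $0.97$, every $K$-neuron makes more than $k\ge n^\beta$ errors. □

## 4 Consistency Problems Solvable in Polynomial Time

We use two standard results. Both give deterministic polynomial-time algorithms that find a vector $\chi$ with entries $\pm1$.

- **(D1)** If $B$ has entries in $\{-1,0,1\}$, $m$ rows, and at most $m$ columns, one can achieve $\|B\chi\|_\infty=O(\sqrt m)$. This is Spencer's theorem [20], made deterministic by Bansal and Spencer [2]. Each row is treated as the difference of two sets.
- **(D2)** If $B$ has rational entries in $[-1,1]$, at most $2n$ rows, and $p$ columns, one can achieve $\|B\chi\|_\infty\le c_0\sqrt{p\log n}$ for an absolute constant $c_0$. This follows from Hoeffding's bound by the method of conditional expectations [1].

The following rounding argument is due to Lovász, Spencer, and Vesztergombi [10].

**Lemma 13** *There is a constant $D$ such that, given $A\in\{-1,0,1\}^{m\times n}$ and a rational $v\in[-1,1]^n$, one can find in polynomial time $w\in\{-1,1\}^n$ with $\|A(w-v)\|_\infty<D\sqrt m$.*

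*Proof.* Replace $v$ by a vertex of $\{v'\in[-1,1]^n:Av'=Av\}$. At most $m$ of its coordinates differ from $\pm1$. Write $v=2z-\mathbf 1$ and round $z$ to multiples of $2^{-e}$, where $e=\lceil\log m\rceil$. This changes each entry of $Az$ by at most 1.

For $i=e,\dots,1$, apply (D1) to the columns whose coordinates are odd multiples of $2^{-i}$, and add $2^{-i}\chi$ to those coordinates. They remain in $[0,1]$ and become multiples of $2^{-i+1}$. The changes to $Az$ add up to $O(\sqrt m)$, and at the end $z\in\{0,1\}^n$. □

**Theorem 14** *Let $x^{(1)},\dots,x^{(m)}\in\{-1,0,1\}^n$ have a Gram matrix with least eigenvalue at least $Dm^{3/2}$. For any labels, one can find in polynomial time $w\in\{-1,1\}^n$ with $a^{(i)}\,w\cdot x^{(i)}>0$ for all $i$. In particular, this applies to every example set with $\rho(S)\le1/(1+D^2)$.*

*Proof.* Let $A$ have the rows $a^{(i)}x^{(i)}$. Then $AA^\top$ has the same eigenvalues as the Gram matrix. For a probability vector $p$ we have $\|A^\top p\|_\infty\le1$, and therefore
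$$\|A^\top p\|_1\ge\|A^\top p\|_2^2\ge Dm^{3/2}\|p\|_2^2\ge D\sqrt m.$$
By the minimax theorem,
$$\max_{v\in[-1,1]^n}\ \min_i\,(Av)_i=\min_p\|A^\top p\|_1\ge D\sqrt m.$$
Compute an optimal $v$ by linear programming and round it by Lemma 13.

For a bipolar set of coincidence $C$, the least eigenvalue is at least $n-mC$. If $\rho(S)\le1/(1+D^2)$, the Cauchy–Schwarz inequality gives $m(C+D\sqrt m)\le n$, as required. □

For larger loads we give up a small set of examples that is representative of the whole. Subtracting its Hebb vector from a multiple of the full Hebb vector makes all coordinates small, while preserving a positive margin on the other examples.

**Theorem 15** *For every example set $S$, one can find in deterministic polynomial time $w\in\{-1,1\}^n$ such that $a^{(i)}\,w\cdot x^{(i)}>0$ holds for all but $O(\rho(S)\log n)$ indices $i$.*

*Proof.* Let $C=\zeta(S)$ and
$$k_0=\frac{9c_0^2m^2(C+D\sqrt m)^2\log n}{n^2}=O(\rho(S)\log n).$$
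If $m>n$ or $k_0\ge m$, any $w$ will do. Otherwise choose $j\geq0$ such that $k=2^{-j}m$ satisfies $k_0\le k<4k_0$.

Let $A$ again have the rows $a^{(i)}x^{(i)}$, and write $AA^\top=nI+\Gamma$. The entries of $\Gamma$ are at most $C$ in absolute value. Let $B$ consist of the rows of $A^\top$ and, if $C>0$, the rows of $\Gamma/C$. It has at most $2n$ rows.

Start with $E_0=\{1,\dots,m\}$. For $l=0,\dots,j-1$, apply (D2) to the columns of $B$ in $E_l$, and extend the resulting vector $\chi_l$ by zeros. Let $E_{l+1}$ be the smaller of the two sign classes. Then
$$|E_l|\le2^{-l}m,\qquad \mathbf 1_{E_{l+1}}=\tfrac12(\mathbf 1_{E_l}\pm\chi_l).$$
Put $E=E_j$ and $z=2^{-j}\mathbf 1-\mathbf 1_E$. We have $|E|\le k$ and $z=\sum_{l<j}\pm2^{l-j}\chi_l$, so
$$\|Bz\|_\infty\le c_0\sum_{l<j}2^{l-j}\sqrt{2^{-l}m\log n}\le\Delta,\qquad\text{where }\Delta=3c_0\sqrt{k\log n}.$$

Thus $v=A^\top z/\Delta$ lies in $[-1,1]^n$. For every $i\notin E$,
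$$(Av)_i=\frac{nz_i+(\Gamma z)_i}{\Delta}\ge\frac{nk}{m\Delta}-C\ge D\sqrt m,$$
where the last inequality is equivalent to $k\ge k_0$. Linear programming finds a rational point of $[-1,1]^n$ with at least this margin outside $E$. Lemma 13 rounds it to the required $w$. □

*Proof of Corollary 4.* An $(H,C)$-uniform set has the Gram matrix $(H-C)I+CJ$, whose least eigenvalue is at least $H-C$. With $c_2=D^{-2/3}$, Theorem 14 gives $w\in\{-1,1\}^n$ with $a^{(i)}\,w\cdot x^{(i)}>0$ for all $i$. The weights $(\mathbf 1+w)/2$ and the threshold $\lceil H/2\rceil$ form a consistent neuron.

For hardness, we may assume $\alpha\le1$. Take the sets of Theorem 11 with $K=1$ and $\beta=0$, and replace each input vector $x$ by
$$\hat x=\bigl((\mathbf 1+x)/2,\ (\mathbf 1-x)/2\bigr)\in\{0,1\}^{2n}.$$
Since $\hat x\cdot\hat y=(n+x\cdot y)/2$, the new set is $(n,n/2)$-uniform. A consistent binary neuron $(w;0)$ becomes the consistent neuron $(\hat w;n/2)$.

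Conversely, weights $(w^+,w^-)\in\{0,1\}^{2n}$ give $\hat x$ the weighted sum $\frac12(w^+-w^-)\cdot x$ plus a constant independent of $x$. A consistent neuron for the new set therefore yields a consistent 1-neuron for the original one. □

## 5 Concluding Remarks

The load $\rho=m^2(m+C^2)/n^2$ has a simple reading. Coincidence $C$ causes interference between examples, and restricting the weights to two values acts like an additional coincidence of order $\sqrt m$. Once $C$ is below $\sqrt m$, further decorrelation does not improve the worst-case exponents, even when it is carried to exact orthogonality. The table summarizes the results for $m=n^\alpha\le n$ and $C=n^\gamma$.

| Range | Consistency | Best efficient error guarantee |
|---|---|---|
| $\alpha<\min\{2/3,1-\gamma\}$ | always satisfiable for large $n$ | no errors |
| $\alpha>\min\{2/3,1-\gamma\}$ | NP-hard under randomized reductions | exponent $\beta^*$, unless NP = RP |

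Our reductions use random labels. It is open whether they can be made deterministic, and we have not classified the boundary $\alpha=\min\{2/3,1-\gamma\}$. Polylogarithmic factors also separate Theorem 3 from the algorithms.

The lower bounds use dimensions $n$ with many divisors, although Theorem 3 provides one in every sufficiently large dyadic interval. We do not know whether the exponent $2/3$ persists when $n$ is a power of two.

Finally, scaling the fractional solution in Theorem 14 shows that $K$-neurons fit all orthogonal sets of up to a constant times $(Kn)^{2/3}$ examples. Theorem 3 confirms this exponent for $K=n^{o(1)}$. Whether the bound is also sharp for polynomially growing $K$, up to $K=\sqrt n$, remains to be decided.
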